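# A Short Proof of Linear Convergence for Compressed and Differentially-private Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** CDP-NES, an algorithm of Chen, Huo, Ding, Dey and Shi, seeks a Nash equilibrium (NE) over a directed graph using noisy, compressed messages. Its main theorem asserts linear convergence to a neighborhood of the NE. This paper gives a short, self-contained proof in which one scalar recursion replaces the original matrix inequality and spectral analysis. The proof covers every strongly connected row-stochastic network and every compressor in the original class. The printed stepsize conditions need a correction, since a two-player game satisfies them and diverges. We give explicit conditions that are always feasible, and we recover the printed rate and error bound whenever the monotonicity inequality used in the original proof is true. A brief proof of the privacy guarantee is included.

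## I. INTRODUCTION

Non-cooperative games model networks of self-interested decision makers, such as users of a road system or a power grid. Without a coordinator, each agent must estimate the actions of the others by exchanging messages with its neighbors. These messages consume bandwidth and can expose private costs.

For exact communication, Gadjov and Pavel [1] and Tatarenko et al. [2] analyzed gradient play on undirected graphs. Bianchi and Grammatico [3] treated row-stochastic weights by dividing each gradient by an entry of the Perron vector. Privacy through added noise was studied by Ye et al. [4] and by Wang and Başar [5], and general compressors by Chen et al. [6]. The CDP-NES algorithm [7] combines noise and compression.

The convergence proof in [7] has several layers. It imports Lipschitz and monotonicity estimates from [2], where the weights are symmetric. It then derives a $2\times2$ system of inequalities with seven auxiliary constants, and refers to [6] to bound its spectral radius. The resulting condition on the gradient stepsize is implicit, because its constants depend on that stepsize.

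This paper replaces those layers with three short lemmas. The only outside result needed, beyond elementary inequalities, is that an irreducible stochastic matrix has a positive stationary vector $\pi$. The contributions are the following.

- We give entry $(i,j)$ of the estimate matrix the weight $\pi_i/\pi_j$. In this norm, mixing is nonexpansive and the gradient term is unweighted, so unbalanced graphs need no separate argument.
- We show that one step decreases the NE-seeking error by enough to pay for the compression error it creates. A weighted sum of the two errors therefore contracts, up to a noise term, under explicit stepsize conditions (Theorem 1).
- We show that [7, Theorem 1] is false with its printed stepsize conditions (Section VI). With the correction, its rate and error bound follow from the same recursion, with better constants (Corollary 1).

Several ingredients are borrowed. The splitting into consensus and disagreement is that of [1], [2]. The row weights $\pi_i$ appear in [3]. Our column weights move the factor $1/\pi_j$ of [3] from the algorithm into the norm, in the spirit of Rosen's diagonal weights [8]. Adding the two errors is the device of Koloskova et al. [9] for compressed consensus, whose analysis was sharpened in [10]. Ren et al. [11] use a single Lyapunov function for a different, quantized NE seeking method on undirected graphs. The convexity estimate for the compressor is the one in [7].

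*Notations:* $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$th unit vector. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, and $\rho(\cdot)$ for the spectral radius. The distribution $\mathrm{Lap}(\theta)$ has density $e^{-|x|/\theta}/(2\theta)$, mean $0$ and variance $2\theta^2$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents. The matrix $W=[w_{ij}]$ is nonnegative, with $w_{ij}>0$ exactly when $i=j$ or agent $i$ hears agent $j$. Put $B=I-W$.

**Assumption 1.** The graph is strongly connected and $W\mathbf 1=\mathbf 1$.

By the Perron–Frobenius theorem, there is a positive vector $\pi$ with $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. Define $\kappa=\pi_{\max}/\pi_{\min}$ and

$$\lambda=\min\Big\{\sum_i\pi_iu_i[Bu]_i:\ \pi^\top u=0,\ \sum_i\pi_iu_i^2=1\Big\}.\tag{1}$$

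The form being minimized equals $\frac12\sum_{i,j}\pi_iw_{ij}(u_i-u_j)^2$, which vanishes only for constant $u$. Hence $\lambda>0$. If $W$ is doubly stochastic, then $\pi=\mathbf 1/n$ and $\kappa=1$. If $W$ is symmetric, then $\lambda$ is the smallest nonzero eigenvalue of $B$, written $\tilde\lambda_{\min}(I-W)$ in [7].

### B. Compressors

A compressor is a random map $\mathcal C:\mathbb R^n\to\mathbb R^n$ that uses fresh, independent randomness at each call. It acts on matrices row by row.

**Assumption 2.** There are $C\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $x$,

$$\mathbb E\|\mathcal C(x)-x\|^2\le C\|x\|^2,\qquad \mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2.\tag{2}$$

### C. Differential Privacy

**Definition 1.** An algorithm is *$\epsilon_i$-differentially private for agent $i$* if changing only that agent's cost function multiplies the probability of any event determined by the messages by at most $e^{\epsilon_i}$.

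### D. Problem Definition

Agent $i$ chooses $x_i\in\mathbb R$ to minimize a cost $J_i(x_i,x_{-i})$ that is differentiable in $x_i$. An NE is a profile at which no agent can lower its own cost by deviating alone. The game mapping is $F(x)=[\nabla_1J_1(x),\dots,\nabla_nJ_n(x)]^\top$. As in [7], $x^\star$ denotes an NE, so $F(x^\star)=0$.

**Assumption 3.** There is $\mu_r>0$ with $(x-x^\star)^\top F(x)\ge\mu_r\|x-x^\star\|^2$ for all $x$.

**Assumption 4.** Each $\nabla_iJ_i$ is $L_m$-Lipschitz on $\mathbb R^n$.

Taking $x=x^\star+\mathbf e_i$ shows that $\mu_r\le L_m$. Strong convexity of $J_i$ in $x_i$, also assumed in [7], will not be needed.

## III. CDP-NES ALGORITHM

Row $i$ of $X\in\mathbb R^{n\times n}$ is agent $i$'s estimate $x_{(i)}$ of the action profile. Let

$$X^\star=\mathbf 1(x^\star)^\top,\qquad \tilde F(X)=\mathrm{Diag}\big(\nabla_1J_1(x_{(1)}),\dots,\nabla_nJ_n(x_{(n)})\big).$$

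Fix stepsizes $\gamma,\eta>0$, a parameter $\alpha\in(0,1/r]$, and initial matrices $X^0,H^0$. The algorithm of [7] is

$$\begin{aligned}
\tilde X^k&=X^k+\xi^k,\\
Q^k&=\mathcal C(\tilde X^k-H^k),\\
H^{k+1}&=H^k+\alpha Q^k,\\
X^{k+1}&=\tilde X^k-\gamma B(H^k+Q^k)-\gamma\eta\tilde F(X^k).
\end{aligned}\tag{3}$$

The entries in row $i$ of $\xi^k$ are fresh, independent $\mathrm{Lap}(\theta_i)$ variables. Only $Q^k$ is transmitted, and each agent updates its row of $WH^k$ from the messages it receives. Throughout,

$$a=\alpha r\delta\in(0,1],\qquad \bar\theta=\max_i\theta_i,\qquad \sigma^2=2n^2\bar\theta^2\ge\mathbb E\|\xi^k\|_F^2 .$$

Introduce the errors $Y^k=\tilde X^k-X^\star$, $D^k=\tilde X^k-H^k$ and $R^k=Q^k-D^k$, and the map $\Phi(Y)=\tilde F(X^\star+Y)$. Since $BX^\star=0$, (3) becomes

$$\begin{aligned}
Y^{k+1}&=Y^k-\gamma G^k+\xi^{k+1},\\
D^{k+1}&=D^k-\alpha\,\mathcal C(D^k)-\gamma G^k+\xi^{k+1},
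\end{aligned}\tag{4}$$

where $G^k=B(Y^k+R^k)+\eta\Phi(Y^k-\xi^k)$.

## IV. CONVERGENCE ANALYSIS

The same step $\gamma G^k$ occurs in both lines of (4). We show that its benefit in the first line outweighs its cost in the second.

### A. Supporting Lemmas

Equip $\mathbb R^{n\times n}$ with the inner product

$$\langle U,U'\rangle_\pi=\sum_{i,j}\frac{\pi_i}{\pi_j}U_{ij}U'_{ij}.$$

Its norm satisfies

$$\kappa^{-1}\|U\|_F^2\le\|U\|_\pi^2\le\kappa\|U\|_F^2,\tag{5}$$

$$\|WU\|_\pi\le\|U\|_\pi.\tag{6}$$

To see (6), apply Jensen's inequality to each column $u$: we have $\sum_i\pi_i[Wu]_i^2\le\sum_{i,j}\pi_iw_{ij}u_j^2=\sum_j\pi_ju_j^2$.

Set $\mu=\mu_r\pi_{\min}$ and $L=\sqrt\kappa\,L_m$, so that $\mu\le L$. Diagonal entries have weight one, and $\Phi$ takes diagonal values. By Assumption 4 and (5), $\Phi$ is therefore $L$-Lipschitz in $\|\cdot\|_\pi$, with $\Phi(0)=0$. Our condition on the gradient stepsize is

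$$\eta\le\frac{\lambda\mu}{6L^2}.\tag{7}$$

For a matrix $Y$, define $S\ge0$ by $S^2=\langle Y,BY\rangle_\pi+\eta\mu\|Y\|_\pi^2$. The first term is nonnegative by (6).

**Lemma 1.** Under Assumptions 1, 3, 4 and condition (7), every $Y$ satisfies
$$\langle Y,BY+\eta\Phi(Y)\rangle_\pi\ge S^2/2.$$

*Proof:* Write $Y=\bar Y+N$, where $\bar Y=\mathbf 1z^\top$ and $z=Y^\top\pi$. The two parts are orthogonal because $\pi^\top N=0$. Since $B\mathbf 1=0$ and $\pi^\top B=0$, applying (1) to each column gives
$$\langle Y,BY\rangle_\pi=\langle N,BN\rangle_\pi\ge\lambda\|N\|_\pi^2.$$
Since $\|\bar Y\|_\pi^2=\sum_jz_j^2/\pi_j$, Assumption 3 gives $\langle\bar Y,\Phi(\bar Y)\rangle_\pi=z^\top F(x^\star+z)\ge\mu\|\bar Y\|_\pi^2$. Hence

$$\begin{aligned}
\langle Y,\Phi(Y)\rangle_\pi&=\langle\bar Y,\Phi(\bar Y)\rangle_\pi+\langle\bar Y,\Phi(Y)-\Phi(\bar Y)\rangle_\pi+\langle N,\Phi(Y)\rangle_\pi\\
&\ge\mu\|Y\|_\pi^2-\mu\|N\|_\pi^2-2L\|Y\|_\pi\|N\|_\pi\\
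&\ge\frac\mu2\|Y\|_\pi^2-\frac{3L^2}{\mu}\|N\|_\pi^2,
\end{aligned}$$

by Young's inequality and $\mu\le L$. Multiply by $\eta$, use $3\eta L^2/\mu\le\lambda/2$, and add $\langle Y,BY\rangle_\pi$. ∎

**Lemma 2.** Suppose in addition that $\gamma\le1/40$. For any matrices $Y,R,\xi$, the matrix $G=B(Y+R)+\eta\Phi(Y-\xi)$ satisfies

$$\|Y-\gamma G\|_\pi^2+\tfrac14\|\gamma G\|_\pi^2\le(1-\nu)\|Y\|_\pi^2+b\big(\|R\|_\pi^2+\|\xi\|_\pi^2\big)\tag{8}$$

with $\nu=\gamma\eta\mu/2$ and $b=17\gamma$.

*Proof:* Let $p=(\|R\|_\pi^2+\|\xi\|_\pi^2)^{1/2}$, and let $B^*$ be the adjoint of $U\mapsto BU$ for $\langle\cdot,\cdot\rangle_\pi$. By (6), $I-B$ is nonexpansive, and hence so is $I-B^*$. Expanding $\|Y-BY\|_\pi^2\le\|Y\|_\pi^2$, and likewise for $B^*$, gives
$$\|BY\|_\pi\le\sqrt2\,S,\qquad\|B^*Y\|_\pi\le\sqrt2\,S.$$
Also, $B$ has operator norm at most $2$, so $\lambda\le2$ and (7) gives $\eta L^2\le\mu/3$. Thus $\eta L\|Y\|_\pi\le S/\sqrt3$ and $\eta L\le1$. Using Lemma 1 and $\sqrt2+1/\sqrt3<2$, we get

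$$\begin{aligned}
\langle Y,G\rangle_\pi&\ge S^2/2-\|B^*Y\|_\pi\,p-\eta L\|Y\|_\pi\,p\ge S^2/2-2Sp,\\
\|G\|_\pi&\le\|BY\|_\pi+2p+\eta L(\|Y\|_\pi+p)\le2S+3p.
\end{aligned}$$

The left side of (8), minus $\|Y\|_\pi^2$, is therefore at most
$$\gamma\Big[-S^2+4Sp+\tfrac54\gamma(8S^2+18p^2)\Big]\le\gamma\Big[-\tfrac12S^2+17p^2\Big].$$
Here we used $4Sp\le S^2/4+16p^2$ and $\gamma\le1/40$. Finally, $S^2\ge\eta\mu\|Y\|_\pi^2$. ∎

### B. Main results

We bound the NE-seeking error and the compression error together. Define

$$\begin{aligned}
\mathcal E^k&=\mathbb E\|X^k-X^\star\|_F^2+\frac a8\,\mathbb E\|\tilde X^k-H^k\|_F^2,\\
V^k&=\mathbb E\|Y^k\|_\pi^2+\frac a{8\kappa}\,\mathbb E\|D^k\|_F^2.
\end{aligned}$$

These quantities are finite by induction on $k$. Since $\xi^k$ is centered and independent of $X^k$, (5) gives $\mathcal E^k\le\kappa V^k$.

**Lemma 3.** Let Assumptions 1–4 hold. Suppose (8) holds for all $Y,R,\xi$, with constants $\nu,b>0$ such that $32\kappa^2bC\le a^2$. Then, with $\tau=\min\{\nu,a/4\}$,
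$$\mathcal E^k\le\kappa(1-\tau)^kV^0+\frac{(2+b)\kappa^2\sigma^2}{\tau}.$$

*Proof:* For a fixed $D$, write $D-\alpha\,\mathcal C(D)=(1-\alpha r)D+\alpha r(D-\mathcal C(D)/r)$. Convexity and (2) give
$$\mathbb E\|D-\alpha\,\mathcal C(D)\|_F^2\le(1-a)\|D\|_F^2.$$
In (4), $\xi^{k+1}$ is centered and independent of the other terms. We apply $\|u+v\|^2\le\frac{\|u\|^2}{1-a/2}+\frac{\|v\|^2}{a/2}$ to the second line of (4). Together with $1-a\le(1-a/2)^2$ and (5), this yields

$$\begin{aligned}
\mathbb E\|Y^{k+1}\|_\pi^2&\le\mathbb E\|Y^k-\gamma G^k\|_\pi^2+\kappa\sigma^2,\\
\mathbb E\|D^{k+1}\|_F^2&\le\Big(1-\frac a2\Big)\mathbb E\|D^k\|_F^2+\frac{2\kappa}a\,\mathbb E\|\gamma G^k\|_\pi^2+\sigma^2.
\end{aligned}$$

Add $a/(8\kappa)$ times the second inequality to the first. The terms containing $G^k$ form exactly the left side of (8). Since $\mathbb E\|R^k\|_\pi^2\le\kappa C\,\mathbb E\|D^k\|_F^2$ by (2) and (5),

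$$\begin{aligned}
V^{k+1}&\le(1-\nu)\mathbb E\|Y^k\|_\pi^2+\Big(1-\frac a2+\frac{8\kappa^2bC}a\Big)\frac a{8\kappa}\mathbb E\|D^k\|_F^2+(2+b)\kappa\sigma^2\\
&\le(1-\tau)V^k+(2+b)\kappa\sigma^2.
\end{aligned}$$

Summing the geometric series proves the claim. ∎

**Theorem 1.** Let Assumptions 1–4 hold, let $\alpha\in(0,1/r]$, and let the positive stepsizes satisfy

$$\eta\le\frac{\lambda\mu_r\pi_{\min}}{6\kappa L_m^2},\qquad \gamma\le\min\Big\{\frac1{40},\ \frac{a^2}{544\kappa^2C}\Big\},\tag{9}$$

where the last bound is omitted if $C=0$. Put $\tau=\min\{\gamma\eta\mu_r\pi_{\min}/2,\ a/4\}$. Then, for all $k\ge0$,

$$\mathcal E^k\le\kappa(1-\tau)^kV^0+\frac{6\kappa^2n^2}{\tau}\,\bar\theta^2.\tag{10}$$

In particular, both errors converge linearly to an $O(\bar\theta^2)$ neighborhood of zero, and to zero if there is no noise.

*Proof:* The bound on $\eta$ is (7). Lemma 2 gives (8) with $b=17\gamma<1$, and (9) gives $32\kappa^2bC\le a^2$. Apply Lemma 3. ∎

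**Remark 1.** The conclusion in [7] is worded in terms of the supremum of each error over times $l\ge k$. What its proof derives, and what linear convergence to a neighborhood means here, is a bound of the form (10). The right side is nonincreasing in $k$, so it also bounds those suprema.

The convergence proof is now complete. To compare it with the printed statement, we recall the constants of [7]. Let $w=\|B\|_F$, let $\beta>0$ solve $\beta^2+2\beta=\mu_r/(2n\eta L_m)$, and set

$$L_F=\eta L_m+w,\qquad \mu_F=\min\Big\{\frac{\eta\mu_r}{2n},\ \frac{\lambda\beta^2}{1+\beta^2}-\eta^2L_m\Big\},$$

where $\mu_F$ is required to be positive. With the abbreviations $t=\mu_F/L_F$ and $g=(2-t^2)/t^2$, the remaining constants are

$$c_2=4gw^2C,\quad c_3=(8w^2+4)gn^2,\quad c_4=\frac{6(1+a)}a,\quad c_5=2c_4Cw^2,$$

$$m_1=\frac{4c_2c_4+c_5}{w^4}+\frac1{4w^2},\qquad m_2=-1+\sqrt{1+\frac{\mu_r^2\sqrt{m_1}}{4n^2L_ma}}.$$

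(The free constant $\epsilon_2$ of [7] is set to $1$, the value at which its statement and proof agree.) The hypothesis of [7, Theorem 1] is

$$\gamma=\frac{\mu_F}{L_F^2},\qquad \eta\le\min\Big\{\frac{2na}{\mu_r\sqrt{m_1}},\ \frac{\lambda m_2^2}{L_m(1+m_2^2)}\Big\}.\tag{11}$$

It claims the rate $\rho(A)<1$ and the limiting NE-seeking error bound $c_7\bar\theta^2$, where

$$A=\begin{bmatrix}1-t^2/2&c_2\gamma^2\\ c_4t^2&1-a^2+c_5\gamma^2\end{bmatrix},\qquad c_7=\frac{(1-A_{22})c_3+A_{12}}{\det(I-A)}.$$

**Corollary 1.** Let Assumptions 1–4 and (11) hold. If $W$ is doubly stochastic and (7) holds, then

$$\mathcal E^k\le O\big((1-t^2/2)^k\big)+\frac{36n^2}{t^2}\,\bar\theta^2,$$

where $1-t^2/2\le\rho(A)<1$ and $36n^2/t^2\le c_7$. The same conclusion holds without double stochasticity or (7) whenever

$$\langle Y,BY+\eta\Phi(Y)\rangle_F\ge\mu_F\|Y\|_F^2\quad\text{for all }Y.\tag{12}$$

*Proof:* See Appendix A.

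**Remark 2.** Inequality (12) is the assertion of [7, Lemma 2], so Corollary 1 covers every instance in which that lemma is true. Section VI shows that (11) alone is not sufficient. Moreover, [7] defines $\tilde\lambda_{\min}(B)$ only for positive semidefinite $B$, which forces $W$ to be doubly stochastic. Appendix A shows that (11) also forces $C\le1/372$.

Theorem 1 has neither restriction. For every graph and compressor, it admits the original choice $\gamma=\mu_F/L_F^2\le\eta\mu_r/(2nw^2)$ once $\eta$ is small. It also admits a $\gamma$ independent of $\eta$. In that case $\tau$ is of order $\eta$, whereas $t^2$ is of order $\eta^2$.

## V. PRIVACY ANALYSIS

The privacy guarantee [7, Theorem 2] follows from the standard Laplace mechanism argument [12], as used for distributed algorithms in [13].

**Assumption 5.** Every admissible cost satisfies $|\nabla_iJ_i(x)|\le M$ for all $x$.

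**Theorem 2.** Let Assumption 5 hold and let all $\theta_j>0$. Over $K$ iterations, (3) is $\epsilon_i$-differentially private for agent $i$ if $\theta_i\ge2\gamma\eta KM/\epsilon_i$.

*Proof:* See Appendix B.

**Remark 3.** Assumptions 3 and 5 cannot both hold on all of $\mathbb R^n$, and Theorem 2 uses only the latter. For a version compatible with Theorem 1, suppose instead that the two gradients being compared are $L_m$-Lipschitz and differ pointwise by at most $2M$. The gap $\Delta_k$ in Appendix B then satisfies $\Delta_{k+1}\le\gamma\eta(2M+L_m\Delta_k)$. So, if $\gamma\eta L_m<1$, the theorem holds with $M/(1-\gamma\eta L_m)$ in place of $M$.

## VI. A NUMERICAL EXAMPLE

This example shows why the printed conditions must be changed. Take $n=2$, $W=\frac12\mathbf 1\mathbf 1^\top$ and the identity compressor, with $C=0$ and $\alpha=r=\delta=1$. Let

$$J_1=10^4\big(\tfrac12x_1^2+9x_1x_2\big),\qquad J_2=10^4\big(\tfrac12x_2^2-9x_1x_2\big),\qquad\eta=10^{-5}.$$

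Each cost is strongly convex in its own variable. Assumptions 1–4 hold with $x^\star=0$, $\mu_r=10^4$, $L_m=10^4\sqrt{82}$ and $\lambda=w=1$.

Substitution gives $m_1=1/4$, $m_2>4$, $\beta>50$ and $\mu_F=1/40$. The first bound on $\eta$ in (11) equals $8\cdot10^{-4}$. The second holds because $\eta L_m=\sqrt{0.82}<16/17$. With $\gamma=\mu_F/L_F^2$, all hypotheses of [7, Theorem 1] are therefore met.

The iteration is linear. Put $v^k=\mathbb E\,[X^k_{11}+\mathrm iX^k_{22},\ X^k_{21}+\mathrm iX^k_{12}]^\top\in\mathbb C^2$. Then (3) gives

$$v^{k+1}=(I-\gamma T)v^k,\qquad T=\begin{bmatrix}0.6&-0.5-0.9\,\mathrm i\\-0.5&0.5\end{bmatrix}.$$

The eigenvalues of $T$ are $\frac12\big(1.1\pm\sqrt{1.01+1.8\,\mathrm i}\big)$. Since $|1.01+1.8\,\mathrm i|>2$, the principal square root has real part greater than $\sqrt{1.5}>1.1$. One eigenvalue $z$ thus has negative real part, and $|1-\gamma z|>1$ for every $\gamma>0$. If $v^0$ is a corresponding eigenvector, then

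$$\mathbb E\|X^k-X^\star\|_F^2\ge\|v^k\|^2=|1-\gamma z|^{2k}\|v^0\|^2\to\infty$$

at every noise level. No choice of $\gamma$ repairs this, so a further restriction on $\eta$, such as (7), is necessary.

## VII. CONCLUSION AND FUTURE WORK

Linear convergence of CDP-NES follows from one descent inequality in a weighted norm and one scalar recursion. The argument corrects the stepsize conditions and covers unbalanced graphs and the full compressor class. The numerical constants were not optimized. It would be useful to know whether the factor $\kappa^2$ in the consensus stepsize can be removed.

## APPENDIX

### A. Proof of Corollary 1

If $W$ is doubly stochastic, then $\|\cdot\|_\pi=\|\cdot\|_F$ and $\mu=\mu_r/n$, so (7) implies (12) by Lemma 1. We may therefore assume (11) and (12).

The proof of Lemma 3 uses only that $\|\cdot\|_\pi$ is an inner-product norm satisfying (5). It thus applies to $\|\cdot\|_F$, with $\kappa$ replaced by $1$.

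*Convergence:* We have $t\le1/4$, because $\mu_F\le\eta L_m/4$. Put $s=t\|Y\|_F$ and $p=(\|R\|_F^2+\|\xi\|_F^2)^{1/2}$. The matrix $BY+\eta\Phi(Y)$ has norm at most $L_F\|Y\|_F$ and lies within $L_Fp$ of $G$. Since $\gamma L_F=t$ and $\gamma\mu_F=t^2$, these bounds and (12) give
$$\langle Y,\gamma G\rangle_F\ge s^2-sp,\qquad\|\gamma G\|_F\le s+p/4.$$
Moreover,
$$-2(s^2-sp)+\tfrac54(s+p/4)^2=-\tfrac34s^2+\tfrac{21}8sp+\tfrac5{64}p^2\le-\tfrac12s^2+7p^2.$$
So (8) holds in the Frobenius norm with $\nu=t^2/2$ and $b=7$.

Since $tw\le\mu_F\le\eta\mu_r/(2n)$, the first bound on $\eta$ in (11) gives

$$a^2\ge t^2w^2m_1=t^2\big(c_4C(16g+2)+\tfrac14\big)\ge372\,C+\frac{t^2}4.\tag{13}$$

The last step uses $c_4\ge12$ and $16gt^2\ge31$. Hence $32bC\le a^2$ and $t\le2a$. Together with $t\le1/4$, the latter gives $\nu\le a/4$. Lemma 3 now yields the stated bound on $\mathcal E^k$.

*Comparison of constants:* By $\gamma w\le t$ and (13),
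$$\det(I-A)\ge\frac{t^2}2\big(a^2-t^2c_4C(8g+2)\big)>0.$$
As $A$ is nonnegative with $A_{11}<1$, it follows that $A_{22}<1$ and $A_{11}\le\rho(A)<1$. Finally, $\det(I-A)\le(1-A_{11})(1-A_{22})$ and $g\ge31$ give
$$c_7\ge\frac{2c_3}{t^2}\ge\frac{8gn^2}{t^2}\ge\frac{36n^2}{t^2}.\qquad∎$$

### B. Proof of Theorem 2

Condition on the randomness of the compressors, which is independent of the noise. We prove that the whole record $(\tilde X^0,\dots,\tilde X^K)$ is private. This suffices, because by (3) the record determines every $Q^k$ and $H^k$ without reference to the costs.

For given costs, $X^k$ is a function of $\tilde X^0,\dots,\tilde X^{k-1}$. The record therefore has density
$$\prod_{k=0}^K\prod_{j=1}^n(2\theta_j)^{-n}\exp\Big(-\frac{\|\tilde x^k_{(j)}-x^k_{(j)}\|_1}{\theta_j}\Big).$$

Evaluate this density at the same record for two games that differ only in $J_i$. The costs enter $x^{k+1}_{(j)}$ only through $\gamma\eta\nabla_jJ_j(x^k_{(j)})\mathbf e_j$. By induction, the states of every agent $j\ne i$ agree in the two games.

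Let $\Delta_k$ be the $\ell_1$ distance between the two values of $x^k_{(i)}$. Then $\Delta_0=0$, and Assumption 5 gives $\Delta_k\le2\gamma\eta M$ for $k\ge1$. By the triangle inequality, the ratio of the two densities is at most
$$\exp\Big(\sum_{k=1}^K\frac{\Delta_k}{\theta_i}\Big)\le\exp\Big(\frac{2\gamma\eta KM}{\theta_i}\Big)\le e^{\epsilon_i}.$$
Integrating over the event, and then over the randomness of the compressors, completes the proof. ∎
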